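# Minimax optimality of diffusion models in 2-Wasserstein distance and its breakdown beyond smoothness three

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical guarantees for diffusion models are usually obtained by estimating the score at the optimal rate and then converting score error into sampling error. This route gives minimax rates in total variation and in $W_1$. In $W_2$, minimax rates over smoothness classes have required a density bounded below and a regular vector field. We determine what optimal score estimation guarantees in $W_2$ for light-tailed $s$-Hölder densities on $\mathbb R^d$, which may vanish, when the learned score is only measurable and clipped.

For $s\le3$, every rate-optimal score estimator yields a sampler that is minimax optimal up to logarithms. For $s>3$, this remains true exactly when $d\le 2+\min_m(m+2s/m)$, where $m$ ranges over the odd integers in $[3,s)$. Otherwise some rate-optimal score estimator is polynomially suboptimal in $W_2$. We find the worst-case exponent for every $s$ and $d$. The results follow from a bound on $W_2$ in terms of score error that needs no Lipschitz condition and is sharp up to logarithms.

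## 1 Introduction

A diffusion model adds Gaussian noise to the data, learns the score at each noise level, and generates samples by reversing the noising process (Song et al., 2021). Training controls only a mean squared score error. A basic question is therefore whether making that error as small as statistically possible also makes the generated distribution as accurate as statistically possible.

In total variation and $W_1$, the answer is positive for standard smoothness classes (Oko et al., 2023; Dou et al., 2024). The 2-Wasserstein distance is harder for two reasons. The usual stability bounds grow exponentially in a Lipschitz constant of the score, which training does not control. Moreover, $W_2$ is sensitive to low-density regions: misplaced mass is cheap to correct where the density is large, and expensive to carry across a gap.

We settle the question in $W_2$ for Hölder densities with Gaussian tails. The answer depends on smoothness and dimension. The obstruction is a *wall*, meaning a hypersurface on which the density vanishes to a finite even order.

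### 1.1 Main contributions

**A Wasserstein bound without Lipschitz assumptions.** Theorem 1 bounds $W_2$ by the score error for every clipped measurable score model. It needs no lower bound on the density, no log-concavity and no functional inequality. Theorem 2 shows that the bound is sharp at every noise level.

**The exact rate guaranteed by optimal score estimation.** Theorem 3 identifies, up to logarithms, the worst $W_2$ risk among rate-optimal score estimators for all $s>0$ and $d\ge1$.

**A complete criterion for minimax optimality.** Corollary 2 determines when this risk is minimax. It always is for $s\le3$ or $d\le7$. For every $s>3$, it fails to be in all sufficiently high dimensions.

### 1.2 Related Work

**Minimax theory for diffusion and flow models.** Oko et al. (2023) and Dou et al. (2024) obtain total variation and $W_1$ rates for densities bounded below. Zhang et al. (2024) and Cai and Li (2025) remove the lower bound in total variation. Fu et al. (2024) study conditional models over essentially the class used here. For $W_2$, Fukumizu et al. (2025) and arXiv:2612.24225 give nearly minimax rates for flow matching. Both use a density lower bound and regularity of a velocity field. Chakraborty et al. (2026) give $W_p$ rates governed by intrinsic dimension, which do not improve with smoothness.

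**Wasserstein stability.** Kwon et al. (2022) bound $W_2$ by a weighted score error, with weights exponential in a one-sided Lipschitz constant of the learned score. Beyler and Bach (2025) and Stéphanovitch (2026) also work through Lipschitz estimates. Our bound uses no derivative of the learned score.

**Densities that may vanish.** Niles-Weed and Berthet (2022) showed that vanishing densities are harder to estimate in $W_2$. They proved a lower bound with the exponent $\gamma_0$ of Section 4 and essentially matched it for $s<1$. We adapt that lower bound to our class.

**Borrowed techniques.** Clipping the score and treating dyadic noise levels separately follow Oko et al. (2023). Lemma 1 is a form of the classical regularization of transport potentials (Lasry and Lions, 1986). It is related to comparisons of $W_2^2$ with Zolotarev's metric (Bołbotowski and Bouchitté, 2025). The perturbation in Theorem 2 is classifier guidance (Dhariwal and Nichol, 2021), applied only at low noise. The main new ingredient is Lemma 2.

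### 1.3 Notation

We write $\mathbb B_R$ for the centered closed ball of radius $R$, $\varphi_t$ for the density of $N(0,tI)$, and $f_t=f*\varphi_t$. The Hellinger distance is normalized by $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $H^2\le\mathrm{KL}$.

Constants $c,C$ and those in $\lesssim,\asymp$ depend only on $d,s$ and the class parameter $L$. The symbol $\lessapprox$ also hides a power of $\log n$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. Throughout, $n$ is sufficiently large and
$$\Lambda=\log n,\qquad T=n^2,\qquad J=\lceil\log_2n\rceil,\qquad \sigma_j=2^{-j},\qquad t_j=\sigma_j^2 .$$

### 1.4 Organization

Section 2 describes the sampler. Section 3 relates score error to Wasserstein error. Section 4 gives the statistical results and outlines the argument. Appendices A and B contain the proofs.

## 2 Background

**Diffusion models.** Let $Y_t=Y_0+B_t$, where $Y_0\sim f$ and $B$ is an independent Brownian motion, and let $P$ be the law of this path. In reversed time $u=T-t$, the process satisfies (Haussmann and Pardoux, 1986)
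$$dY=\nabla\log f_t(Y)\,du+d\bar B_u,\qquad \nabla\log f_t(Y_t)=-\mathrm E[B_t\mid Y_t]/t. \tag{1}$$
The sampler starts from $N(0,TI)$, replaces $\nabla\log f_t$ by a score model $b(\cdot,t)$, and stops at time $t_J$. Its path law is $\hat P$, with expectation $\hat{\mathrm E}$. It outputs $\Pi Y_{t_J}$, where $\Pi$ is the projection onto $\mathbb B_\Lambda$. We call the output law $\hat\mu_b$.

**Score matching.** The score error above noise level $t$ is
$$\mathcal E_b(t)=\int_t^T\mathrm E\,|b(Y_u,u)-\nabla\log f_u(Y_u)|^2\,du .$$

**Two standard inequalities.** Suppose $b$ is bounded on $[t,T]$. Let $Q$ be the law of a reverse process started from $f_T$, with a drift $a$ of finite expected energy. Girsanov's theorem (see Chen et al., 2023) gives, for paths on $[t,T]$,
$$\mathrm{KL}(Q\,\|\,\hat P)\le Cn^{-2}+\frac12\int_t^T\mathrm E_Q|a-b|^2du. \tag{2}$$
The first term bounds $\mathrm{KL}(f_T\|\varphi_T)\le \mathrm E|Y_0|^2/(2T)$.

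For densities $p,q$ with finite second moments, the relative de Bruijn identity (Verdú, 2010) gives
$$\frac12\int_0^\infty\!\!\int|\nabla\log p_t-\nabla\log q_t|^2p_t\,dx\,dt\le \mathrm{KL}(p\|q). \tag{3}$$

## 3 Sharp Bound between Data and Generated Distributions

### 3.1 Assumptions

**Assumption 1 (Smoothness and light tails).** Let $\ell=\lceil s\rceil-1$. The partial derivatives of $f$ of order at most $\ell$ are bounded by $L$, and those of order $\ell$ are $(s-\ell)$-Hölder with constant $L$. Also, $f(x)\le L\exp(-|x|^2/L)$.

We denote this class of densities by $\mathcal F$. In all lower bounds, $L$ exceeds a constant depending on $d$ and $s$.

**Assumption 2 (Clipped score model).** The function $b$ is measurable and $|b(y,t)|\le\Lambda/\sqrt t$.

Assumption 2 can always be enforced by projecting $b(y,t)$ onto a ball. By (1) and Jensen's inequality, with $Z\sim N(0,I)$,
$$\mathrm E\big(|\nabla\log f_t(Y_t)|-\Lambda/\sqrt t\big)_+^2\le t^{-1}\mathrm E(|Z|-\Lambda)_+^2 .$$
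Hence clipping increases $\mathcal E_b(t)^{1/2}$ by at most a negligible amount for $t\ge t_J$.

### 3.2 Convergence bound in the Wasserstein metric

Let $\mathcal M_s$ be the set of odd integers in $[3,s)$. It is empty when $s\le3$. Define
$$\omega(\sigma,\varepsilon)=\sigma^2\varepsilon+\sigma^2(\sigma^s\varepsilon)^{1/2}+\sum_{m\in\mathcal M_s}(\sigma^m\varepsilon)^{\frac12+\frac1m}. \tag{4}$$

**Theorem 1.** Let $b$ satisfy Assumption 2.

(i) For every $f\in\mathcal F$,
$$W_2^2(f,\hat\mu_b)\lessapprox \frac1n+\max_{0\le j\le J}\omega\big(\sigma_j,\mathcal E_b(t_j)\big).$$

(ii) For every density with $L^{-1}\varphi_1\le f\le L\varphi_1$, smooth or not,
$$W_2^2(f,\hat\mu_b)\lessapprox\frac1n+\int_{t_J}^T\min(t,1)\,\mathrm E|b(Y_t,t)-\nabla\log f_t(Y_t)|^2dt .$$

The three parts of (4) are the costs of moving mass within the bulk, between separated components, and across a wall of order $m-1$. Part (ii) shows that only the first is needed for densities comparable to a Gaussian.

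**Corollary 1.** If the pair $(f,b)$ is random and satisfies Assumptions 1 and 2, then
$$\mathrm E\,W_2^2(f,\hat\mu_b)\lessapprox \frac1n+\max_{0\le j\le J}\omega\big(\sigma_j,\mathrm E\,\mathcal E_b(t_j)\big).$$

The randomness may come from the training sample or from a covariate. Thus the bound also applies to conditional diffusion models, with both errors averaged over the condition.

**Theorem 2.** For every $\sigma\in[\sigma_J,1]$ and $\varepsilon\in(0,1]$, there are $f\in\mathcal F$ and $b$ satisfying Assumption 2 such that
$$\mathcal E_b(t)\le C\varepsilon\,\mathbf 1\{t<\sigma^2\}+n^{-2}\quad(t\ge t_J),\qquad W_2^2(f,\hat\mu_b)\ge c\,\omega(\sigma,\varepsilon)-C\Lambda^2/n .$$

## 4 Minimax Optimality of the Generated Distribution

### 4.1 Optimal score estimation

We now observe $n$ independent samples from $f$. A score estimator is a possibly randomized function of the sample whose value satisfies Assumption 2. Put
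$$h=n^{-1/(s+d)},\qquad \varepsilon_n(t)=n^{-1}\max(\sqrt t,h)^{-d}.$$

**Proposition 1.** Every score estimator satisfies $\sup_{f\in\mathcal F}\mathrm E\,\mathcal E_{\hat b}(t)\gtrsim\varepsilon_n(t)$ for each $t\in[t_J,1]$. Some score estimator satisfies
$$\sup_{f\in\mathcal F}\mathrm E\,\mathcal E_{\hat b}(t)\lessapprox\varepsilon_n(t)\qquad\text{for all }t\in[t_J,1]. \tag{5}$$

We call a sequence of estimators satisfying (5) *score-optimal*. Bounds for such a sequence may depend on its constants in (5).

### 4.2 Convergence guarantee

With $\min\emptyset=\infty$, define $\gamma_0=\min\{s+2,(s+d)/2\}$ and
$$\gamma=\min\Big\{\gamma_0,\min_{m\in\mathcal M_s}\frac{(m+2)(m+s)}{2m}\Big\},\qquad \gamma_1=\min\Big\{\gamma_0,\min_{m\in\mathcal M_s}\frac{(m+2)(m+s+1)}{2m}\Big\}.$$

**Theorem 3.**

(a) Every score-optimal estimator satisfies $\sup_{f\in\mathcal F}\mathrm E\,W_2^2(f,\hat\mu_{\hat b})\lessapprox n^{-\gamma/(s+d)}$.

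(b) Some score-optimal estimator satisfies $\sup_{f\in\mathcal F}\mathrm E\,W_2^2(f,\hat\mu_{\hat b})\gtrsim n^{-\gamma/(s+d)}$.

(c) Over all distribution estimators $\tilde\mu$,
$$n^{-\gamma_0/(s+d)}\lesssim\inf_{\tilde\mu}\sup_{f\in\mathcal F}\mathrm E\,W_2^2(f,\tilde\mu)\lessapprox n^{-\gamma_1/(s+d)} .$$

Part (c) serves only as a benchmark. Its two sides need not agree for large $s$, but they are close enough to decide the question in every case.

**Corollary 2.** All score-optimal estimators are minimax optimal in $W_2$, up to logarithms, if and only if
$$s\le3\qquad\text{or}\qquad d\le2+\min_{m\in\mathcal M_s}\Big(m+\frac{2s}m\Big). \tag{6}$$
If (6) fails, the risk of some score-optimal estimator exceeds the minimax risk by a positive power of $n$.

The following examples omit logarithms.

| $(s,d)$ | Minimax risk in $W_2^2$ | Worst risk of a score-optimal estimator |
|---|---|---|
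| $(3,10)$ | $n^{-5/13}$ | $n^{-5/13}$ |
| $(6,9)$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $(6,10)$ | $n^{-1/2}$ | $n^{-15/32}$ |

### 4.3 Overview of Proof Idea

We first witness $W_2^2$ by one test function $v$. Its gradient is Lipschitz and has $L^2$ norm at most $W_2$ under both distributions. We telescope $v$ along the dyadic noise levels. Girsanov's theorem bounds the error in each increment by the square root of the score error times the size of that increment.

It remains to bound $v(x+a)-v(x)$ in $L^2(f)$. This is delicate because $v$ can change where $f$ is small. We restrict $f$ to lines parallel to $a$ and use local Taylor polynomials. On each short interval, nonnegativity implies that either $f$ is tiny or some derivative of *even* order is large. The order of that derivative limits how much $v$ can change. Rolle's theorem shows that steep walls cannot be closely packed, which allows us to sum over intervals.

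## Conclusions

Optimal score estimation guarantees optimal generation in $W_2$ exactly in the range (6). Outside that range, a proof of optimality must use more about the estimator than its integrated score errors.

Our results concern the continuous-time stochastic sampler in fixed dimension and hold up to logarithms. The estimator in Theorem 3(b) is deliberately constructed, so the theorem does not say that a particular training algorithm is suboptimal. We make no claim of computational efficiency for the estimators in Proposition 1 and Theorem 3(c).

## Appendix A. Proof details of the bounds between distributions

### A.1 A smooth test function

Let $\mathcal V$ be the set of functions $v$ on $\mathbb R^d$ with 1-Lipschitz gradient, $v(0)=0$ and $|\nabla v(0)|\le2\Lambda$.

**Lemma 1.** Let $\mu,\nu$ be probability measures on $\mathbb B_\Lambda$, and let $W=W_2(\mu,\nu)$. There is $v\in\mathcal V$ with
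$$\int v\,d(\nu-\mu)\ge W^2/4,\qquad\|\nabla v\|_{L^2(\mu)}\le W,\qquad\|\nabla v\|_{L^2(\nu)}\le W .$$

**Proof.** Let $(X,X')$ be an optimal coupling. There is a proper lower semicontinuous convex function $\phi$ with $X'\in\partial\phi(X)$ almost surely (Villani, 2003, Theorem 2.12). Its Moreau envelope $\tilde\phi(z)=\min_x\{\phi(x)+|z-x|^2/2\}$ satisfies $\nabla\tilde\phi(X+X')=X'$. Since proximal maps are firmly nonexpansive, $z\mapsto2\nabla\tilde\phi(z)-z$ is 1-Lipschitz.

Set $v(x)=\frac12\big(\tilde\phi(2x)-\tilde\phi(0)-|x|^2\big)$. Then $\nabla v(x)=\nabla\tilde\phi(2x)-x$ is 1-Lipschitz. With $U=X'-X$, its value at $(X+X')/2$ is $U/2$. Hence $|\nabla v(X)|,|\nabla v(X')|\le|U|$ and $|\nabla v(0)|\le2\Lambda$. Also,
$$v(X')-v(X)\ge|U|^2\int_{-1/2}^{1/2}\big(\tfrac12-|u|\big)du=|U|^2/4 .$$
Take expectations. ∎

### A.2 A shift inequality for densities that may vanish

For $q\in\{1,2\}$, put
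$$\Psi_q(r,D)=rD+r^{2+s/2}+\sum_{m\in\mathcal M_s}r^{\frac{m-1}2+\frac1q}D^{\frac4{m+2}} .$$

**Lemma 2.** Let $f\in\mathcal F$, let $\nabla v$ be 1-Lipschitz, and put $D^2=\int|\nabla v|^2f$. For $R\ge1$, $|a|\le r$ and $q\in\{1,2\}$,
$$\big\|\sqrt f\,\big(v(\cdot+a)-v\big)\big\|_{L^q(\mathbb B_R)}\lesssim R^d\,\Psi_q(r,D).$$

**Proof.** We always have
$$|v(x+a)-v(x)|\le r|\nabla v(x)|+r^2/2. \tag{7}$$
This proves the lemma for $r>1$, so assume $r\le1$. Steps 1–4 treat $d=1$ and use only that $f$ is nonnegative with bounded Hölder norm.

**Step 1: Classifying intervals.** Partition $\mathbb R$ into cells $I$ of length $\kappa r$, where $\kappa\le1$ is a small constant. Let $x_I$ be the center of $I$, and put
$$F_I=\max_{0\le k\le\ell}|f^{(k)}(x_I)|\,r^k .$$
Call $I$ *flat* if $F_I\le C_0r^s$, where $C_0$ is a large constant.

Let $p(u)$ be the Taylor polynomial of degree $\ell$ of $u\mapsto f(x_I+u)$. Its error on $[-r,r]$ is at most $Cr^s$. Since $f\ge0$, on that interval
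$$|p_{\rm odd}(u)|\le p_{\rm even}(u)+Cr^s,\qquad f(x_I+u)\ge|p(u)|-Cr^s .$$
All norms on polynomials of degree at most $\ell$ are equivalent. So there is $c_0=c_0(s)>0$ such that, for $C_0$ large, every non-flat cell satisfies
$$\max_{k\text{ even}}|f^{(k)}(x_I)|r^k\ge c_0F_I,\qquad\max_{[x_I-r,\,x_I]}f\ge c_0F_I,\qquad\max_{[x_I,\,x_I+r]}f\ge c_0F_I. \tag{8}$$

The *type* of a non-flat cell is the least even $k$ with $|f^{(k)}(x_I)|r^k\ge c_0F_I$. On $I$, Taylor's formula gives $r^k|f^{(k)}-f^{(k)}(x_I)|\le C\kappa F_I+Cr^s$. For $\kappa$ small and $C_0$ large, it follows that
$$|f^{(k)}|\ge\lambda_I:=c_0F_I/(2r^k)\quad\text{on }I. \tag{9}$$
If the type is at least 2, then $f(x_I)<c_0F_I$. By (8), $f'$ then has a zero within distance $r$ of $x_I$.

**Step 2: Bounding each cell.** Put $O_I=\int_I|v'|$ and $D_I^2=\int_I|v'|^2f$. Applying (7) separately when $|v'(x)|\ge r$ and when $|v'(x)|<r$ gives
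$$|v(x+a)-v(x)|\le2r|v'(x)|+2\sum_{I\cap[x-r,x+r]\ne\emptyset}\min(O_I,r^2).$$
The sum has boundedly many cells, and $f(x)\lesssim F_I+r^s$ for each of them. Therefore
$$\big\|\sqrt f\,(v(\cdot+a)-v)\big\|_{L^q[-R,R]}\lesssim RrD+\Big(\sum_Ir\,\Xi_I^q\Big)^{1/q},\qquad\Xi_I=\sqrt{F_I+r^s}\,\min(O_I,r^2). \tag{10}$$
From now on, $I$ ranges over the $O(R/r)$ cells that meet $[-R-1,R+1]$.

Flat cells have $\Xi_I\lesssim r^{2+s/2}$ and contribute $O(Rr^{2+s/2})$. For cells of type 0, (9) and Cauchy–Schwarz give $\Xi_I\lesssim\sqrt r\,D_I$. These cells contribute $O(RrD)$.

Now let $I$ have type $k\ge2$, and put $w=(D_I^2/\lambda_I)^{1/(k+3)}$. We claim that
$$\min(O_I,r^2)\lesssim w^2. \tag{11}$$
The one-dimensional sublevel set estimate (Carbery et al., 1999) states that (9) implies
$$|\{x\in I:|f(x)|\le\lambda_Iu^k\}|\le C_1u\qquad\text{for all }u>0,$$
with $C_1$ depending only on $k$. If $w=0$, then $v'=0$ on $I$. If $2C_1w>|I|$, then $r\lesssim w$. In both cases (11) holds.

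Otherwise let $G=\{x\in I:f(x)\le\lambda_Iw^k\}$. Summing over dyadic level sets and using $k\ge2$ gives $\int_{I\setminus G}1/f\lesssim w^{1-k}/\lambda_I$. By Cauchy–Schwarz,
$$\int_{I\setminus G}|v'|\lesssim D_I\,(w^{1-k}/\lambda_I)^{1/2}=w^2 .$$
Each point of $G$ lies in a subinterval of $I$ of length $2C_1w$, at least half of which is outside $G$. Somewhere in that subinterval,
$$|v'|^2\le D_I^2/(C_1\lambda_Iw^{k+1})=w^2/C_1 .$$
Since $v'$ is 1-Lipschitz, $|v'|\lesssim w$ on $G$. Thus $\int_G|v'|\lesssim w^2$, which proves (11). With $\vartheta=4/(k+3)$, we obtain
$$\Xi_I\lesssim r^{k/2}\lambda_I^{(1-\vartheta)/2}D_I^{\vartheta}. \tag{12}$$

**Step 3: Steep walls are sparse.** Fix $k\ge2$. We show that there are numbers $g_I\in[r,1]$, indexed by the cells of type $k$, with
$$\lambda_I\lesssim g_I^{\,s-k},\qquad\sum_Ig_I\lesssim R. \tag{13}$$
Order these cells from left to right and let $N_0=\ell\lceil3/\kappa\rceil$. For cells with fewer than $N_0$ successors take $g_I=1$, which works because $f^{(k)}$ is bounded.

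For any other cell, let $U_I$ be the $r$-neighborhood of the convex hull of $I$ and its next $N_0$ successors. Among these cells are $\ell$ whose centers are at least $3r$ apart. By Step 1, $f'$ has $\ell$ distinct zeros in $U_I$. By Rolle's theorem, each of $f',\dots,f^{(\ell)}$ vanishes somewhere in $U_I$.

Hölder continuity now gives $|f^{(\ell)}|\lesssim|U_I|^{s-\ell}$ on $U_I$. Repeated integration gives $|f^{(k)}|\lesssim|U_I|^{s-k}$ there. Take $g_I=\min(1,|U_I|)$. The intervals $U_I$ have bounded overlap and lie in an interval of length $O(R)$, so (13) follows.

**Step 4: Summing over walls.** Put
$$\beta=(s-k)\,\frac{q(1-\vartheta)}{2-q\vartheta}\le s-k .$$
By (12), (13) and Hölder's inequality, the cells of type $k$ contribute to (10) at most a constant times
$$r^{\frac k2+\frac1q}D^\vartheta\Big(\sum_Ig_I^\beta\Big)^{\frac1q-\frac\vartheta2}.$$

If $\beta>1$, then $\sum g_I^\beta\lesssim R$ and $m=k+1\in\mathcal M_s$. The contribution is at most $CR$ times the term of $\Psi_q$ indexed by $m$.

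If $\beta\le1$, then $\sum g_I^\beta\lesssim Rr^{\beta-1}$. The total exponent of $r$ is
$$\frac{s(1-\vartheta)}2+\frac{(k+1)\vartheta}2=\vartheta+\Big(2+\frac s2\Big)(1-\vartheta).$$
The contribution is therefore at most $CR(rD)^\vartheta(r^{2+s/2})^{1-\vartheta}\le CR(rD+r^{2+s/2})$. This proves the lemma for $d=1$.

**Step 5: Higher dimensions.** We may assume $a\ne0$. Apply the one-dimensional bound on each line $z+\mathbb Ra$ with $z\perp a$ and $|z|\le R$. Let $D(z)$ be the corresponding quantity on that line, so that $\int D(z)^2dz\le D^2$. For $0\le\alpha\le1$, Hölder's inequality gives $\|D(z)^\alpha\|_{L^q(dz)}\lesssim R^{d-1}D^\alpha$. Fubini's theorem completes the proof. ∎

### A.3 Proof of Theorem 1 and Corollary 1

Let $\mu$ be the law of $\Pi Y_0$. The distance $W_2(f,\mu)$ is negligible. Put $W=W_2(\mu,\hat\mu_b)$. We may assume $W^2\ge1/n$, which allows us to absorb negligible terms below.

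Take $v$ from Lemma 1 with $\nu=\hat\mu_b$, and set $V=v\circ\Pi$. Then $|V|\le3\Lambda^2$ and $V$ is $3\Lambda$-Lipschitz. The tail bound on $f$ gives $D=\|\nabla v\|_{L^2(f)}\le2W$.

Let $H_j$ be the Hellinger distance between $P$ and $\hat P$ on the time interval $[t_j,T]$. By (2), $H_j^2\le\mathcal E_b(t_j)+Cn^{-2}$. Write $\|\cdot\|_P$ and $\|\cdot\|_{\hat P}$ for the $L^2$ norms. For a bounded function $\zeta$ of the path on $[t_j,T]$, the Cauchy–Schwarz and triangle inequalities give
$$|\hat{\mathrm E}\zeta-\mathrm E\zeta|\le H_j\big(\|\zeta\|_P+\|\zeta\|_{\hat P}\big),\qquad\|\zeta\|_{\hat P}\le\|\zeta\|_P+H_j\|\zeta\|_\infty. \tag{14}$$

Define $\zeta_0=V(Y_{t_0})$ and $\zeta_j=V(Y_{t_j})-V(Y_{t_{j-1}})$ for $j\ge1$. Since $\mathrm E|V(Y_{t_J})-V(Y_0)|\lesssim\Lambda/n$,
$$W^2/4\le\sum_{j=0}^J(\hat{\mathrm E}\zeta_j-\mathrm E\zeta_j)+C\Lambda/n. \tag{15}$$
The term $j=0$ is $\lessapprox H_0$.

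**Increments under $P$.** Let $t_J\le t\le1$. Outside an event of negligible probability, $|Y_0|\le\Lambda/2$ and $|B_t|\le\Lambda\sqrt t/2$. In that case $V=v$ at both $Y_0$ and $Y_t$. Condition on $B_t$ and apply Lemma 2 to get
$$\|V(Y_t)-V(Y_0)\|_P\lessapprox\Psi_2(\sqrt t,W). \tag{16}$$
Hence $\|\zeta_j\|_P\lessapprox\Psi_2(\sigma_j,W)$ for $j\ge1$.

**Increments under $\hat P$.** By Assumption 2, the drift moves the path by at most $2\Lambda\sigma_i$ between times $t_i$ and $t_J$. So, outside an event of negligible probability, $|Y_{t_i}-Y_{t_J}|\le3\Lambda\sigma_i$ for all $i$. Applying (7) at the point $\Pi Y_{t_J}$ then yields
$$|\zeta_j|\le\min\big(|\zeta_j|,\,23\Lambda^2\sigma_j^2\big)+9\Lambda\sigma_j\,|\nabla v(\Pi Y_{t_J})| .$$
Bound the first term by the second inequality in (14). For the second term, use $\|\nabla v\|_{L^2(\hat\mu_b)}\le W$. This gives
$$\|\zeta_j\|_{\hat P}\lessapprox\Psi_2(\sigma_j,W)+\sigma_j^2H_j .$$

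**Part (i).** Combining these bounds with (14) and (15),
$$W^2\lessapprox\frac1n+\max_j\Big[\sigma_j^2H_j^2+\sigma_jH_jW+\sigma_j^{2+s/2}H_j+\sum_{m\in\mathcal M_s}\sigma_j^{m/2}H_jW^{\frac4{m+2}}\Big].$$
Keep the largest term and solve for $W$. The second term gives $W^2\lessapprox\sigma_j^2H_j^2$. The term indexed by $m$ gives $W^2\lessapprox(\sigma_j^mH_j^2)^{1/2+1/m}$. Thus $W^2\lessapprox1/n+\max_j\omega(\sigma_j,H_j^2)$. Finally, $\omega(\sigma,\cdot)$ is subadditive and $\omega(\sigma_j,Cn^{-2})\lesssim1/n$.

**Part (ii).** Here $f(x)\lesssim f(x+a)$ whenever $|x|\le\Lambda$ and $|a|\le1/\Lambda$. Integrating $\nabla v$ along segments therefore proves (16) with right side $\sqrt t\,W$, provided $\sqrt t\le\Lambda^{-2}$.

Start the telescoping sum at the first index $j_0$ with $\sigma_{j_0}\le\Lambda^{-2}$, using the initial term $\zeta=V(Y_{t_{j_0}})-\int vf$. The Gaussian Poincaré inequality gives $\mathrm{Var}_f(v)\le L^2D^2$, so $\|\zeta\|_P\lessapprox W$. By (14), this term contributes $\lessapprox H_{j_0}(W+H_{j_0})$.

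Since $\sigma_{j_0}^{-1}\lessapprox1$, the preceding argument gives $W^2\lessapprox1/n+\max_jt_j\mathcal E_b(t_j)$. This implies (ii).

**Corollary 1.** Bound the maximum in (i) by the sum of its $J+1$ terms. Then apply Jensen's inequality to the concave functions $\omega(\sigma_j,\cdot)$. ∎

### A.4 Proof of Theorem 2

**A guided sampler.** Let $\tau=\sigma^2$, $\delta\in(0,1]$ and $\chi:\mathbb R^d\to[0,1]$. Put
$$\rho_t(y)=1+\delta\,\mathrm E[\chi(Y_0)\mid Y_t=y],\qquad M=\mathrm E\,\mathrm{Var}(\chi(Y_0)\mid Y_\tau).$$
In reversed time, $\rho_t(Y_t)$ is a martingale with values in $[1,2]$ and differential $\nabla\rho_t\cdot d\bar B$. By the Itô isometry,
$$\int_{t_J}^\tau\mathrm E|\nabla\log\rho_t(Y_t)|^2dt\le\mathrm E\big(\rho_0(Y_0)-\rho_\tau(Y_\tau)\big)^2=\delta^2M .$$

Define $Q$ by $dQ/dP=\rho_0(Y_0)/\rho_\tau(Y_\tau)\le2$. This Doob transform agrees with $P$ on $[\tau,T]$ and has reverse drift
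$$a=\nabla\log f_t+\mathbf 1\{t<\tau\}\nabla\log\rho_t .$$
Since $f_t\rho_t=(f\rho_0)*\varphi_t$, we have $|a(Y_t,t)|\le2\,\mathrm E[\,|B_t|\mid Y_t]/t$. Let $b$ be the clipped version of $a$. As in Section 3.1, the integrated squared difference between $a$ and $b$ is negligible under $P$, and hence under $Q$.

Let $\nu$ be the law of $Y_0$ under $Q$. By (2) and Pinsker's inequality, $Q$ and $\hat P$ are within total variation $C/n$ on $[t_J,T]$. Also, $\mathrm E_Q|Y_0-\Pi Y_{t_J}|^2\lesssim n^{-2}$. Consequently,
$$\mathcal E_b(t)\le2\delta^2M\,\mathbf 1\{t<\tau\}+n^{-2},\qquad W_2^2(f,\hat\mu_b)\ge\tfrac12W_2^2(f,\nu)-C\Lambda^2/n. \tag{17}$$
Conditioning on $Y_\tau$ gives
$$\int\chi\,d\nu-\int\chi f=\delta\,\mathrm E\,\frac{\mathrm{Var}(\chi(Y_0)\mid Y_\tau)}{\rho_\tau(Y_\tau)}\ge\frac{\delta M}2. \tag{18}$$

**Three examples.** Let $\psi$ be a smooth density on $\mathbb R$ that is positive exactly on $(-1,1)$. Take $f(x)=p(x_1)\prod_{i\ge2}\psi(x_i)$, and let $\chi$ depend only on $x_1$. Then
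$$M=\frac12\iiint(\chi(x)-\chi(x'))^2\,\frac{p(x)p(x')\varphi_\tau(y-x)\varphi_\tau(y-x')}{p_\tau(y)}\,dx\,dx'\,dy, \tag{19}$$
where all three variables are real.

*Bulk.* Take $p=\psi$ and $\chi(x)=(1+\sin(x/\sigma))/2$. Restricting (19) to $|y|\le1/4$ and $|x-y|,|x'-y|\le\sigma/4$ shows that $M\asymp1$. Since $\chi$ is $1/(2\sigma)$-Lipschitz, (18) gives $W_2(f,\nu)\gtrsim\sigma\delta$. The choice $\delta^2=\varepsilon$ yields the first term of (4).

*Separated components.* Take
$$p(x)=c'\psi(x+3)+\frac{\sigma^s}8\sum_{i=1}^{2\lceil1/\sigma\rceil}\psi(x/\sigma-3i),$$
where $c'\in[1/2,1]$ normalizes $p$. Let $\chi$ be the indicator of the supports of the even-numbered bumps. Then $M\le\int\chi p\lesssim\sigma^s$.

For the reverse inequality, note that $p_\tau\lesssim\sigma^s$ on $[0,\infty)$. Restrict (19) to $x,y$ in the same even bump and $x'$ in the preceding bump. This gives $M\gtrsim\sigma^s$.

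By (18), every coupling of $f$ and $\nu$ moves mass at least $\delta M/2$ over distance at least $\sigma$. Thus $W_2^2(f,\nu)\gtrsim\delta\sigma^{2+s}$. If $\varepsilon\le\sigma^s$, the choice $\delta^2=\varepsilon/\sigma^s$ yields the second term of (4).

*A wall.* For $m\in\mathcal M_s$, take $p(x)\propto x^{m-1}\psi(x)$ and $\chi=\mathbf 1\{x>0\}$. The density is smooth and nonnegative because $m$ is odd. The quantity $M$ is at most the probability that the noise changes the sign of the first coordinate, which is $O(\sigma^m)$.

For $|y|\le\sigma$ we have $p_\tau(y)\lesssim\sigma^{m-1}$. Restricting (19) to such $y$ and to $x,-x'\in[\sigma/4,\sigma/2]$ gives $M\gtrsim\sigma^m$.

By (18), mass at least $\alpha=\delta M/2$ must cross the plane $x_1=0$. The density $f$ has mass at most $\alpha/2$ within distance $c\alpha^{1/m}$ of this plane. Hence $W_2^2(f,\nu)\gtrsim\alpha^{1+2/m}$. If $\varepsilon\le\sigma^m$, the choice $\delta^2=\varepsilon/\sigma^m$ yields the term indexed by $m$.

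In each example $\delta^2M\lesssim\varepsilon$. If $\varepsilon>\sigma^s$ or $\varepsilon>\sigma^m$, the corresponding term of (4) is at most $\sigma^2\varepsilon$. Choose the example belonging to the largest term and apply (17). ∎

## Appendix B. Proof details of the statistical results

### B.1 Upper bound in Proposition 1

We use the progressive mixture estimator (Yang and Barron, 1999). Given a finite set $\mathcal N$ of positive densities and $n$ samples from $p$, it returns a convex combination $\hat q$ of these densities with
$$\mathrm E\,\mathrm{KL}(p\|\hat q)\le\min_{q\in\mathcal N}\mathrm{KL}(p\|q)+n^{-1}\log|\mathcal N|. \tag{20}$$

Fix $t\in[t_J,1]$. The densities $f_t$, for $f\in\mathcal F$, have a common envelope $C\exp(-|x|^2/C)$. Take an $\eta$-net of this family in the supremum norm on $\mathbb B_\Lambda$, with centers in the family. For each center $u$, form the function equal to $u+\eta$ on $\mathbb B_\Lambda$ and to the envelope elsewhere.

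Each $f_t$ is dominated by one of these functions whose integral is at most $1+C\eta\Lambda^d+n^{-2}$. After normalization, they form a set $\mathcal N$ with $\min_{q\in\mathcal N}\mathrm{KL}(f_t\|q)\lessapprox\eta+n^{-2}$. We use two nets.

- For $\sqrt t\le h$, take $\eta=h^s$. The $f_t$ lie in a fixed Hölder ball, so $\log|\mathcal N|\lesssim\Lambda^d\eta^{-d/s}$ (Kolmogorov and Tikhomirov, 1959).
- For $\sqrt t>h$, take $\eta=1/n$. Gaussian integration by parts bounds directional derivatives of $f_t$ of order $k$ by $Lt^{-k/2}\sqrt{k!}$. On a ball of radius $\sqrt t$, the Taylor polynomial of degree $\lceil\Lambda\rceil$ therefore has negligible error. Cover $\mathbb B_\Lambda$ by $O(\Lambda^dt^{-d/2})$ such balls and discretize the bounded polynomials on each. This gives $\log|\mathcal N|\lessapprox t^{-d/2}$.

Adding Gaussian noise to the data produces samples from $f_{t_j}$. So (20) gives estimators $\hat q_j$ with $\mathrm E\,\mathrm{KL}(f_{t_j}\|\hat q_j)\lessapprox\varepsilon_n(t_j)$.

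On $(t_j,t_{j-1}]$, with the convention $t_{-1}=T$, let $\hat b(\cdot,t)$ be the clipped score of $\hat q_j*\varphi_{t-t_j}$. By (3), its expected error on this block is $\lessapprox\varepsilon_n(t_j)$. Summing over blocks proves (5). ∎

### B.2 Lower bounds in Proposition 1 and Theorem 3(c)

Let $\psi$ now be a smooth density supported in $\mathbb B_1$. Put $\psi_\pm=\psi(\cdot\mp2\mathbf e_1)$ and $\phi=\psi_+-\psi_-$. Choose $a_0\ge8$ so that the centered cube of side $a_0$ carries at least three quarters of $\|\phi*\varphi_1\|_1$.

Let $h\le\sigma\le\sigma_*$, where $\sigma_*$ is a small constant. Place $N\asymp\sigma^{-d}$ disjoint cubes of side $a_0\sigma$, with centers $x_i$, inside $[0,1]^d$. For $\theta\in\{0,1\}^N$, define
$$f^\theta(x)=c'\psi(x+3\mathbf e_1)+\sigma^s\sum_{i=1}^N(\psi_++\psi_-+\delta\theta_i\phi)\Big(\frac{x-x_i}\sigma\Big),\qquad\delta^2=\frac{c_1}{n\sigma^{s+d}} .$$
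Here $c'$ normalizes the density and $c_1$ is small. All $f^\theta$ belong to $\mathcal F$, and $n\,\mathrm{KL}(f^\theta\|f^0)\le2c_1N$.

The Varshamov–Gilbert lemma gives at least $2^{N/8}$ words at pairwise Hamming distance at least $N/8$. By Fano's inequality, every test among them errs with probability bounded below (Tsybakov, 2009, Chapter 2). It remains to bound the separation of two such words.

**Wasserstein separation.** The bumps are at least $2\sigma$ apart, so $W_2^2(f^\theta,f^{\theta'})\gtrsim\delta\sigma^{2+s}$. Taking $\sigma=h$ and $\sigma=\sigma_*$ gives the lower bounds $h^{s+2}$ and $n^{-1/2}$. The larger of these is $h^{\gamma_0}$, as required in Theorem 3(c).

**Hellinger separation.** Let $t=\sigma^2$. Each smoothed perturbation has at least three quarters of its $L^1$ norm in its own cube. The triangle inequality on each cube therefore gives
$$\int_{[0,1]^d}|f_t^\theta-f_t^{\theta'}|\gtrsim\delta\sigma^s .$$
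Both densities give mass $O(\sigma^s)$ to $[0,1]^d$. By Cauchy–Schwarz, $H^2(f_t^\theta,f_t^{\theta'})\gtrsim\delta^2\sigma^s\asymp\varepsilon_n(t)$.

By (2), the law of the sampler at time $t$ estimates $f_t$ with squared Hellinger error at most $\mathcal E_{\hat b}(t)+Cn^{-2}$. This proves the lower bound of Proposition 1 for $h^2\le t\le\sigma_*^2$. Smaller $t$ follow from monotonicity of $\mathcal E_{\hat b}$.

For larger $t$, take $\sigma=\sigma_*$ and use time 1. Each difference $f_1^\theta-f_1^{\theta'}$ is $\delta$ times one of finitely many nonzero functions, so $H^2\gtrsim1/n$. Monotonicity completes the proof. ∎

### B.3 Proof of Theorem 3(a) and (b)

**Part (a).** Apply Corollary 1. Each term of $\omega(\sigma,\varepsilon_n(\sigma^2))$ increases on $(0,h]$ and is a multiple of a power of $\sigma$ on $[h,1]$. It is therefore largest at $h$ or at $1$. At these points,
$$\omega(h,h^s)\asymp h^{s+2}+\sum_{m\in\mathcal M_s}h^{\frac{(m+2)(m+s)}{2m}},\qquad\omega(1,1/n)\asymp h^{(s+d)/2}.$$
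Their sum has order $h^\gamma$.

**Part (b).** If $\gamma=\gamma_0$, use B.1 and B.2. Otherwise take $(f^\circ,b^\circ)$ from Theorem 2 with $\sigma=h$ and $\varepsilon=h^s$. Under $f^\circ$,
$$\mathcal E_{b^\circ}(t)\lesssim\varepsilon_n(t),\qquad W_2^2(f^\circ,\hat\mu_{b^\circ})\gtrsim h^\gamma .$$
We construct a score-optimal estimator that often returns $b^\circ$ under $f^\circ$.

Compute a score-optimal $\hat b$ from the first half of the sample, as in B.1. Define
$$Z_j(x)=\int_{t_j}^T\mathrm E_B\,|(b^\circ-\hat b)(x+B_t,t)|^2dt\in[0,C\Lambda^3],$$
and let $\bar Z_j$ be its average over the second half. Under $f^\circ$ we have $\mathrm E\bar Z_j\le\Lambda^A\varepsilon_n(t_j)$ for some constant $A\ge5$. Put $z_j=2(J+1)\Lambda^A\varepsilon_n(t_j)$. Return $b^\circ$ if $\bar Z_j\le z_j$ for all $j$, and return $\hat b$ otherwise.

By Markov's inequality, $b^\circ$ is returned with probability at least $1/2$ under $f^\circ$. This gives the claimed risk.

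To check score-optimality, let $f\in\mathcal F$ be arbitrary and condition on the first half. If $\int Z_jf\le2z_j$ for all $j$, either output has error at most $2\mathcal E_{\hat b}(t_j)+4z_j$ at $t_j$. If not, the multiplicative Chernoff bound and $\varepsilon_n\ge1/n$ show that $b^\circ$ is returned with probability at most $\exp(-c\Lambda^2)$. Every clipped model has error $O(\Lambda^3)$, so this event contributes negligibly. Thus (5) holds at each $t_j$, and by monotonicity at all $t\in[t_J,1]$. ∎

### B.4 Upper bound in Theorem 3(c)

Let $K$ be an even smooth kernel supported in $\mathbb B_1$, with integral one and vanishing moments of orders $1,\dots,\ell$. Let $S_j$ denote convolution with $\sigma_j^{-d}K(\cdot/\sigma_j)$, and put $\Delta_j=\mathrm{Id}-S_j$. Let $j_*$ be the largest index with $\sigma_{j_*}\ge h$. For $v\in\mathcal V$ and $j\le j_*$, Taylor's formula and the tail bound give
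$$\|\Delta_jv\|_\infty\lesssim\sigma_j^2,\qquad\|\Delta_jf\|_1\lessapprox\sigma_j^s. \tag{21}$$

**The estimator.** Let $\mu_n$ be the empirical measure. Define $\Theta(v)=\int(v-\Delta_{j_*}^2v)\,d\mu_n$ and
$$\Phi(\nu)=\sup_{v\in\mathcal V}\Big\{\Big|\int v\,d\nu-\Theta(v)\Big|-\frac1{16}\int|\nabla v|^2d\nu\Big\}.$$
Let $\tilde\mu$ minimize $\Phi$ to within $1/n$ over probability measures on $\mathbb B_\Lambda$. Since $\Phi$ is $W_1$-continuous there, $\tilde\mu$ can be chosen measurably from a countable dense set.

With $\mu$ the law of $\Pi Y_0$, Lemma 1 gives
$$W_2^2(\mu,\tilde\mu)/8\le\Phi(\mu)+\Phi(\tilde\mu)\le2\Phi(\mu)+1/n .$$
Replacing $\mu$ by $f$ has a negligible effect, so it suffices to bound $\mathrm E\,\Phi(f)$.

**Decomposition.** Put $v_j=(\Delta_{j-1}+\Delta_j)v$ and $\xi_j=(S_j-S_{j-1})(\mu_n-f)$. The operators commute and are symmetric, so
$$\Theta(v)-\int vf=-\int(\Delta_{j_*}v)(\Delta_{j_*}f)+\int v\cdot(2S_0-S_0^2)(\mu_n-f)+\sum_{j=1}^{j_*}\int v_j\xi_j .$$
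The first term is $\lessapprox h^{s+2}$ in absolute value, by (21). For the second, use $|v(x)|\le(\Lambda+|x|)^2$ and a pointwise variance bound. By the Gaussian tails, the supremum of its absolute value over $v$ has expectation $\lessapprox n^{-1/2}$.

**One scale.** Fix $j\ge1$ and write
$$\sigma=\sigma_j,\qquad\varepsilon=(n\sigma^d)^{-1}\le\sigma^s,\qquad\bar f(x)=\sigma^s+\sup_{|a|\le2\sigma}f(x+a).$$
For each $x$, Bernstein's inequality gives $|\xi_j(x)|\le\Lambda^2\sqrt{\varepsilon\bar f(x)}$ except with probability at most $2\exp(-c\Lambda^2)$. Since $|v_j|\lesssim1$, Fubini's theorem and the tail bound yield
$$\Big|\int v_j\xi_j\Big|\le\Lambda^2\sqrt\varepsilon\int_{\mathbb B_\Lambda}|v_j|\sqrt{\bar f}+\mathcal R_j,$$
where $\mathcal R_j\ge0$ does not depend on $v$ and has negligible expectation.

Let $a$ be uniform on $\mathbb B_{2\sigma}$. Polynomials $p$ of degree at most $\ell$ satisfy $\sup_{\mathbb B_{2\sigma}}|p|^{1/2}\lesssim\mathrm E_a|p(a)|^{1/2}$, by scaling and compactness. Applying this to the Taylor polynomial of $f$, and using the definition of $v_j$, gives
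$$\sqrt{\bar f(x)}\lesssim\sigma^{s/2}+\mathrm E_a\sqrt{f(x+a)},\qquad|v_j(x)|\lesssim\min\big\{\sigma^2,\ \mathrm E_a|v(x+a)-v(x)|\big\}.$$
After a change of variables and the triangle inequality, Lemma 2 with $q=1$ and $r=4\sigma$ gives
$$\int_{\mathbb B_\Lambda}|v_j|\sqrt{\bar f}\lessapprox\Psi_1(\sigma,D),\qquad D^2=\int|\nabla v|^2f .$$

Assign the penalty $D^2/(16J)$ to this scale and maximize over $D\ge0$. The scale then contributes to $\mathrm E\,\Phi(f)$ an amount
$$\lessapprox\ \sigma^2\varepsilon+\sigma^2(\sigma^s\varepsilon)^{1/2}+\sum_{m\in\mathcal M_s}(\sigma^{m+1}\varepsilon)^{\frac12+\frac1m}.$$
Each term is largest at $\sigma=h$ or $\sigma=1$, where it is $O(h^{\gamma_1})$. Summing over $j$ completes the proof. ∎

### B.5 Proof of Corollary 2

If $\gamma=\gamma_0$, parts (a) and (c) of Theorem 3 give minimax optimality. If $\gamma<\gamma_0$, then also $\gamma<\gamma_1$, and parts (b) and (c) give a polynomial gap. Finally, for $m\in\mathcal M_s$,
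$$\frac{(m+2)(m+s)}{2m}=s+2-\frac{(m-2)(s-m)}{2m}=\frac12\Big(s+2+m+\frac{2s}m\Big).$$
This number is always less than $s+2$. It is less than $(s+d)/2$ exactly when $d>2+m+2s/m$. Hence $\gamma=\gamma_0$ is equivalent to (6). ∎
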